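# ONE DIMENSION, MANY CURVES: THE SAMPLE COMPLEXITY OF EVERY LIST-LEARNABLE CLASS

Claude

*Autonomous unpublished manuscript*

## Abstract

An ℓ-list learner may name ℓ labels at each input. Among classes of ℓ-DS dimension $d$, the hardest needs $\Theta((d+\log(1/\delta))/\varepsilon)$ realizable examples. For a given class, however, the known dimension bounds differ by a factor ℓ. We close this gap and classify the rates that occur. For $\varepsilon\le c/\ell$, every nontrivial class has deterministic sample complexity

$$\Theta\left(\frac{\varphi\big(\log\frac{1}{\ell\varepsilon}\big)+\log(1/\delta)}{\varepsilon}\right)$$

for a concave nondecreasing function $\varphi$ with values between $\max\{1,d/\ell\}$ and $d$. Conversely, every such function occurs for a class with $\ell+1$ labels. All constants are universal. Outside a small regime where randomization can help, the lower bound also holds for randomized learners.

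Hence rates such as $\sqrt{\log(1/\varepsilon)}/\varepsilon$ can be optimal over an exponentially long range of accuracies, and no single dimension describes list sample complexity up to constants. Concavity follows from a shifting operation that erases labels instead of changing them. The converse uses cliques in random graphs.

## 1 Introduction

A list predictor errs only when none of its ℓ labels is the true one. Charikar & Pabbaraju (2023) showed that a class can be learned in this sense precisely when its ℓ-DS dimension $d$ is finite. Building on Hanneke et al. (2026), Pabbaraju (2026) bounded the excess density of one-inclusion hypergraphs by $d$.

The worst case is now understood. Dewasurendra (2026) gave a randomized learner using $O((d+\log(1/\delta))/\varepsilon)$ examples, and one class for each $(d,\ell)$ on which this is optimal. The revised version of Pabbaraju (2026) obtains the same rate independently. Its lower bound covers classes whose dimension does not drop between list sizes ℓ and $2\ell-1$. Li et al. (2026) also prove a worst-case lower bound $\Omega(d/\varepsilon)$.

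Less is known about an arbitrary class. The general dimension lower bound is smaller by a factor ℓ (Hanneke et al., 2024). For $\ell=1$ the bounds meet, and all nontrivial classes of dimension $d$ share one learning curve. It is natural to look for a corrected dimension that restores this picture for longer lists.

We prove that no such dimension exists, and we identify what replaces it. The sample complexity of a class is described by a concave function of $\log(1/(\ell\varepsilon))$. Apart from its range, this function is unrestricted.

The main step is a growth law: once the error is below $c/\ell$, excess density grows at most logarithmically with the required accuracy. To prove it, we reveal a random target in short stages. At each stage, either the remaining uncertainty concentrates on far fewer inputs, or it stays where it was expected. An entropy potential limits the number of stages of the first kind. In a stage of the second kind, erasing labels that are too likely produces a short restriction of large density.

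For the converse, we allow one special label only on a clique of a random graph. Small restrictions of this class are sparse, while the whole class is dense. Its profile rises linearly and then levels off. Every concave profile is an envelope of such ramps.

Our statistical reductions refine a known correspondence between PAC learning, transduction and density (Daniely & Shalev-Shwartz, 2014; Aden-Ali et al., 2023; Asilis et al., 2024). Dewasurendra (2026) made the link between list transduction and excess density exact. That correspondence does not say which density functions are possible. The growth law and its converse answer that question.

**Contributions.** We prove:

- Matching upper and lower bounds for each class, attained by a deterministic learner. They improve the previous dimension upper bound by a factor up to ℓ.
- A sharp growth law for excess density, over arbitrary label sets.
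- A realization of every admissible curve, by classes whose DS dimensions agree at all list sizes.
- An optimal bound for boosting from error $c/\ell$ without lengthening the list.

| Result | Upper bound | Lower bound for every nontrivial class |
|---|---|---|
| Prior work | $O((d+\log(1/\delta))/\varepsilon)$ | $\Omega((d+\log(1/\delta))/(\ell\varepsilon))$ |
| This work | $O((\varphi+\log(1/\delta))/\varepsilon)$ | $\Omega((\varphi+\log(1/\delta))/\varepsilon)$ |

Table 1: Classwise bounds for $\varepsilon\le c/\ell$. The profile $\varphi$ is evaluated at $\log(1/(\ell\varepsilon))$. Theorem 1 states the range in which the new lower bound covers randomized learners.

## 2 Setup and main result

Fix $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ and $\ell\ge1$. Examples are i.i.d. and labeled by a member of $\mathcal H$. The error of an ℓ-list predictor $g$ is $\mathbb P[Y\notin g(X)]$. Let $m_{\mathcal H}(\varepsilon,\delta)$ be the least sample size at which a deterministic learner has error at most $\varepsilon$ with probability at least $1-\delta$, for every target and input distribution. We make the usual measurability assumptions. Logarithms are natural, $a\wedge b=\min\{a,b\}$, and $\asymp$ hides universal constants.

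Call $\mathcal H$ *nontrivial* if some $\ell+1$ hypotheses agree at one input and take distinct values at another. If this fails, one example suffices for zero error.

A *trace* of length $m\ge0$ is a nonempty finite set $F\subseteq\mathcal H|_{(x_1,\dots,x_m)}$, where the inputs are distinct. An *edge* in direction $i$ is a maximal subset of $F$ whose members agree off coordinate $i$. Put

$$\mathrm{Dens}_k(F)=\frac1{|F|}\sum_e(|e|-k)_+ .$$

A trace is a *$k$-pseudo-cube* if all its edges have size at least $k+1$. The $k$-DS dimension $d_k$ is the largest length of one. We write $d=d_\ell$ and assume $d<\infty$. Every class with $d\ge2$ is nontrivial.

We use two known facts, both valid for infinite label sets.

- **(F1)** Every trace satisfies $\mathrm{Dens}_k(F)\le d_k$ (Pabbaraju, 2026).
- **(F2)** Let $\mu(n)$ be the supremum of $\mathrm{Dens}_\ell$ over traces of length at most $n$. The one-inclusion ℓ-list predictor is deterministic and invariant under permutations of its sample. It makes at most $\lceil\mu(n)\rceil$ leave-one-out mistakes on any realizable sequence of length $n$ (Charikar & Pabbaraju, 2023; Hanneke et al., 2026; Pabbaraju, 2026).

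Write $\Lambda(\varepsilon)=\log(1/(\ell\varepsilon))$. An *admissible profile* is a concave nondecreasing function $\varphi:[0,\infty)\to[\max\{1,d/\ell\},\,d]$.

**Theorem 1 (Classification of list learning curves).** *There are universal constants $c,C>0$ such that the following holds for all $\ell,d\ge1$. Consider the statement*

$$c\,\frac{\varphi(\Lambda(\varepsilon))+\log(1/\delta)}{\varepsilon}\le m_{\mathcal H}(\varepsilon,\delta)\le C\,\frac{\varphi(\Lambda(\varepsilon))+\log(1/\delta)}{\varepsilon}\quad\text{for all }\varepsilon\le\frac c\ell,\ \delta\le\frac14. \tag{1}$$

1. *Every nontrivial class of ℓ-DS dimension $d$ satisfies (1) for some admissible profile.*
2. *Every admissible profile satisfies (1) for some nontrivial class $\mathcal H\subseteq\{0,\dots,\ell\}^{\mathbb N}$ of ℓ-DS dimension $d$.*

*In both parts, the lower bound extends to randomized learners whenever $\varphi(\Lambda(\varepsilon))\ge C$ or $\delta\le(\ell+1)^{-2}$.*

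The profile is explicit. Define the *penalized density*

$$D(\gamma)=\sup\{\mathrm{Dens}_\ell(F)-\gamma m:\ F\text{ a trace of length }m\ge0\},\qquad \bar D(L)=D(e^{-L}/\ell).$$

In part 1, $\varphi$ is the least concave majorant of $\max\{1,d/\ell,\bar D\}$. For $\ell=1$ the only admissible profile is the constant $d$, which is the known multiclass rate.

The function $D$ is nonnegative and nonincreasing. For $k\ge\ell$, a $k$-pseudo-cube of length $m$ has $\mathrm{Dens}_\ell\ge m(1-\ell/(k+1))$. Together with (F1), this gives

$$d\Big(\frac1{\ell+1}-\gamma\Big)\le D(\gamma)\le d,\qquad\text{and}\qquad d_{2\ell}\le4D(\gamma)\ \text{ for }\gamma\le\tfrac14. \tag{2}$$

## 3 Penalized density controls sample complexity

We begin with the statistical part, which does not require $\varepsilon\le c/\ell$.

**Proposition 2 (Two-sided bound).** *There are universal $c,C>0$ such that, for every nontrivial class and all $\varepsilon,\delta\in(0,1/4]$,*

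$$c\,\frac{D(8\varepsilon)+\log(1/\delta)}\varepsilon\le m_{\mathcal H}(\varepsilon,\delta)\le C\,\frac{D(\varepsilon/1100)+\log(1/\delta)}\varepsilon .$$

*The lower bound holds for randomized learners if $D(8\varepsilon)\ge40$ or $\delta\le(\ell+1)^{-2}$.*

Appendices A and B contain the proof. By (2), the upper bound implies that of Dewasurendra (2026), with a deterministic learner. As in that paper, the learner validates prefix one-inclusion predictors. It tries one prefix per $O(1/\varepsilon)$ examples, so it can afford to validate all its candidates.

For the lower bound, the usual conversion of a PAC learner gives transductive error $O(\varepsilon+\delta)$, which is too large at constant confidence. We instead condition the learner on doing well at the visible coordinates.

The two sides of Proposition 2 evaluate $D$ at different scales. The next section shows that these values are comparable below $c/\ell$.

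## 4 Excess density grows at most logarithmically

**Theorem 3 (Growth law).** *For every class with $d<\infty$ and all $0<\varepsilon\le\gamma\le2^{-10}/\ell$,*

$$\frac{D(\varepsilon)}{\Lambda(\varepsilon)}\le6400\,\frac{D(\gamma)}{\Lambda(\gamma)}.$$

The proof uses a weighted form of density. For a nonnegative vector $p$ indexed by a finite set $Y$, let

$$\tau_k(p)=\min_{|I|\le k}\sum_{y\notin I}p_y,\qquad\tau=\tau_\ell .$$

For a probability vector, this is the error of the best $k$-list. It is monotone, concave and positively homogeneous. Also $\tau((p_y\wedge b)_y)\ge\tau(p)\wedge b$ for $b\ge0$, because this inequality holds for each sum in the minimum.

Fix a trace $F\subseteq Y^m$. A *partial pattern* is a member of $F$ with some entries replaced by $*$. Let $w$ be the law of a random partial pattern $T$. Given a coordinate $i$, write $w(v,y)$ for the probability that $T$ equals $v$ off $i$ and $y$ at $i$. Set

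$$X_i^k(w)=\sum_v\tau_k\big((w(v,y))_{y\in Y}\big).$$

**Lemma 4 (Capping).** *For every such $w$ and every $\gamma\ge0$,*

$$\sum_iX_i^\ell(w)\le D(\gamma)+\gamma\sum_i\mathbb P[T_i\ne*],\qquad \sum_iX_i^{2\ell}(w)\le d_{2\ell}. \tag{3}$$

*Given caps $a_{i,y}\ge0$, let $E_i(w)=\sum_v\tau\big((w(v,y)\wedge a_{i,y}w(v,*))_{y\in Y}\big)$. Then*

$$\sum_iE_i(w)\le D(\gamma)+\gamma\sum_i\min\Big\{\sum_ya_{i,y},\ \mathbb P[T_i\ne*]\Big\}. \tag{4}$$

Appendix C proves the lemma. Inequality (4) charges a coordinate only for its caps, however often it appears in $T$. The proof enforces the caps by erasing labels, one coordinate at a time. Classical shifting (Haussler, 1995) changes labels and may leave the class, whereas erasure preserves realizability.

The argument below also borrows two familiar devices: reduction to a short menu of labels (Brukhim et al., 2022), and entropy decrement under random conditioning (Raghavendra & Tan, 2012).

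*Proof of Theorem 3.* Assume $D(\varepsilon)>0$. Choose a trace $F$ of length $m$ with

$$\Delta:=\mathrm{Dens}_\ell(F)\ge D(\varepsilon)/2+\varepsilon m .$$

Set

$$L=\Lambda(\varepsilon),\qquad K=\frac1{32\ell\gamma},\qquad R=\Big\lceil\frac{48L}{\log K}\Big\rceil,\qquad\theta=\frac1{2R}.$$

Since $\ell\gamma\le2^{-10}$, we have $\log K\ge\Lambda(\gamma)/2$.

Draw $f$ uniformly from $F$. Independently draw independent sets $S_0,\dots,S_R\subseteq[m]$, including each coordinate independently with probability $1/2$ in $S_0$ and $\theta$ in the others. Let $\mathcal F_j$ be generated by $S_0,\dots,S_j$ and the values of $f$ on these sets. Let $p_i^j$ be the law of $f_i$ given $\mathcal F_j$.

The menu $A_i$ consists of the $2\ell$ most likely labels under $p_i^0$, or all labels if there are fewer. Define

$$u_i^j=\tau(p_i^j\mathbf 1_{A_i})\in[0,1],\qquad U_j=\sum_i\mathbb E\,u_i^j .$$

By concavity, each $(u_i^j)_j$ is a supermartingale. In particular, $U_j$ is nonincreasing.

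*Step 1: bounds on the total uncertainty.* Let $w$ be the law of $f$ erased outside $S_0$. Then $w(v,y)=w(v,*)p_i^0(y)$, with $p_i^0$ evaluated at the outcome $(v,*)$. Also $\tau_k(p_i^0)=0$ when $i\in S_0$. Hence $X_i^k(w)=\mathbb E\,\tau_k(p_i^0)$, and (3) gives

$$U_0\le D(\varepsilon)+\varepsilon m/2\le2\Delta,\qquad\sum_i\mathbb P[f_i\notin A_i]\le d_{2\ell}.$$

Coordinate $i$ is never revealed with probability $\frac12(1-\theta)^R\ge\frac14$. Fix sets for which this happens. By concavity, revealing all other coordinates can only lower the expectation of $\tau(p_i^R)$. It lowers it to $|F|^{-1}\sum_e(|e|-\ell)_+$, summed over edges in direction $i$. Thus $\sum_i\mathbb E\,\tau(p_i^R)\ge\Delta/4$. Since $\tau(p)\le\tau(p\mathbf 1_A)+p(A^c)$, we obtain

$$\Delta/4-d_{2\ell}\le U_j\le2\Delta\qquad(0\le j\le R). \tag{5}$$

*Step 2: little uncertainty stays under the caps.* Fix $j<R$. Put $b_i=Ku_i^j$ if $Ku_i^j\le1/\ell$, and $b_i=1$ otherwise. Condition on $\mathcal F_j$, let $w$ be the conditional law of $f$ erased outside $S_{j+1}$, and take

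$$a_{i,y}=\tfrac\theta{1-\theta}\,b_i\,\mathbf 1[y\in A_i].$$

Now $w(v,y)=\frac\theta{1-\theta}w(v,*)p_i^{j+1}(y)$, with $p_i^{j+1}$ evaluated at $(v,*)$. Also $u_i^{j+1}=0$ when $i\in S_{j+1}$. Therefore

$$E_i(w)\ge\tfrac\theta{1-\theta}\,\mathbb E[u_i^{j+1}\wedge b_i\mid\mathcal F_j].$$

In either case of the definition of $b_i$, we have $\min\{\sum_ya_{i,y},\theta\}\le\frac\theta{1-\theta}\,2\ell Ku_i^j$. Apply (4), take expectations, and use (5):

$$\sum_i\mathbb E[u_i^{j+1}\wedge b_i]\le2RD(\gamma)+2\ell\gamma KU_j\le2RD(\gamma)+\Delta/8. \tag{6}$$

*Step 3: exceeding the caps costs entropy.* Let

$$\psi(u)=\int_0^u\Big(\log\frac1{\ell t}\Big)_+dt,\qquad\Psi_j=\sum_i\mathbb E\,\psi(u_i^j)\ge0 .$$

The function $\psi$ is concave and nondecreasing. Write $u=u_i^j$ and $u'=u_i^{j+1}$. If $u=0$, then $u'=0$ almost surely. If $u>0$, then

$$\psi(u')\le\psi(u)+\psi'(u)(u'-u)-(u'-b_i)_+\log K .$$

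For $b_i=1$ this is concavity. For $b_i=Ku\le1/\ell$, use in addition that $\psi'(t)\le\psi'(u)-\log K$ when $t\ge b_i$.

The linear term has nonpositive expectation. Since $(u'-b_i)_+=u'-u'\wedge b_i$, inequalities (5) and (6) yield

$$\Psi_j-\Psi_{j+1}\ge\big(\Delta/8-d_{2\ell}-2RD(\gamma)\big)\log K .$$

The tangent to $\psi$ at $\varepsilon$ gives $\psi(u)\le\varepsilon+Lu$. Hence $\Psi_0\le\varepsilon m+LU_0\le3L\Delta$. Summing over $j<R$,

$$\Delta/8-d_{2\ell}-2RD(\gamma)\le\frac{3L\Delta}{R\log K}\le\frac\Delta{16}.$$

By (2), it follows that $D(\varepsilon)\le2\Delta\le64(R+2)D(\gamma)$. Finally, $R+2\le96L/\Lambda(\gamma)+3\le99L/\Lambda(\gamma)$. □

*Proof of Theorem 1, part 1.* Let $\varphi$ be the least concave majorant of $\max\{1,d/\ell,\bar D\}$ on $[0,\infty)$. It is at most $d$ by (2). A concave function bounded below on a half-line is nondecreasing, so $\varphi$ is admissible.

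Fix $L\ge12$. Theorem 3 and monotonicity give $\bar D(L')\le\bar D(L)(1+6400L'/L)$ for all $L'\ge0$. The right side is affine in $L'$, so

$$\varphi(L)\le1+d/\ell+6401\,\bar D(L).$$

By (2), $d/\ell\le3\bar D(L)$. Thus

$$1+\bar D(L)\asymp\varphi(L)\qquad(L\ge12). \tag{7}$$

If $L=\Lambda(\varepsilon)\ge16$, then $\Lambda(8\varepsilon)$ and $\Lambda(\varepsilon/1100)$ are at least 12 and lie in $[L/2,2L]$. On this interval, $\varphi$ is within a factor 2 of $\varphi(L)$. Proposition 2 now gives (1), since $\log(1/\delta)\ge1$ absorbs the additive constant. If $\varphi(L)$ exceeds a large enough constant, then $D(8\varepsilon)\ge40$, which gives the claim about randomized learners. □

## 5 Every concave profile occurs

Call the labels $1,\dots,\ell$ *ordinary* and all others *special*. The building block has one special label, namely 0.

**Proposition 5 (Ramps).** *For all real $s\ge1$ and $L_0\ge12$, there is a class over $\{0,\dots,\ell\}$, on a finite domain, whose members have at most $s$ zeros and which satisfies*

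$$\bar D(L)\ge\frac s{32}\quad(L\ge L_0),\qquad\bar D(L)\le3+\frac{36s}\ell+12s\min\Big\{1,\frac L{L_0}\Big\}\quad(L\ge12).$$

We combine classes in two ways. The power $\mathcal H^r$ uses an arbitrary member of $\mathcal H$ on each of $r$ disjoint copies of the domain. For classes $\mathcal H_b$ on disjoint domains $V_b$, the class $\bigvee_b\mathcal H_b$ consists of the functions that agree with a member of some $\mathcal H_b$ on $V_b$ and are ordinary elsewhere.

**Lemma 6 (Combining classes).**

1. *If every member of a class has at most $s$ special values, then $D\le d_\ell\le s$.*
2. *$D_{\mathcal H^r}=rD_{\mathcal H}$.*
3. *$\sup_bD_{\mathcal H_b}\le D_{\bigvee_b\mathcal H_b}\le1+\sup_bD_{\mathcal H_b}$.*

Both statements are proved in Appendix D.

*Proof of Theorem 1, part 2.* For each integer $L_0\ge12$, take the ramp with $s=\varphi(L_0)$. Take also the cube $\{0,\dots,\ell\}^d$, whose traces have density at most $d/(\ell+1)$. Combine these classes by $\bigvee$. The result is a nontrivial class on a countable domain. Its ℓ-DS dimension is at least $d$ because of the cube, and at most $d$ by Lemma 6.

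Concavity and monotonicity give $\varphi(L_0)\min\{1,L/L_0\}\le\varphi(L)$. Hence, for $L\ge12$,

$$\frac{\varphi(L)}{64}\le\frac{\varphi(\lfloor L\rfloor)}{32}\le\bar D(L)\le4+\frac{36d}\ell+12\varphi(L)\le52\,\varphi(L).$$

This is (7), and the proof ends as in part 1. □

## 6 Consequences and limitations

**No dimension gives the rate.** Take $d=\ell$ large, $\alpha\in[0,1]$, and $\varphi(L)=\min\{(1+L)^\alpha,\ell\}$. The resulting class has

$$m_{\mathcal H}(\varepsilon,1/4)\asymp\frac{\log^\alpha(1/\varepsilon)}\varepsilon\qquad\text{for }e^{-\ell}\le\varepsilon\le\ell^{-2}.$$

For $\alpha=1$, the product $\varepsilon\,m_{\mathcal H}(\varepsilon,1/4)$ varies by a factor $\Omega(\ell)$ over $\varepsilon\le c/\ell$. So no parameter $d'(\mathcal H,\ell)$ makes $(d'+\log(1/\delta))/\varepsilon$ correct for all classes within a factor $o(\ell)$. Moreover, every class from part 2 has $d_k=\infty$ for $k<\ell$, $d_\ell=d$, and $d_k=0$ for $k>\ell$. Even the whole sequence of DS dimensions does not determine the profile.

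**Boosting at fixed list size.** Let $\varepsilon_0=2^{-13}/\ell$. Suppose a possibly randomized learner reaches error $\varepsilon_0$ with probability $3/4$ from $n_0$ examples. Proposition 2 gives $D(8\varepsilon_0)=O(1+n_0/\ell)$. Theorem 3 and Proposition 2 then give, for $\varepsilon\le\varepsilon_0$,

$$m_{\mathcal H}(\varepsilon,\delta)=O\left(\frac{(1+n_0/\ell)\log\frac1{\ell\varepsilon}+\log(1/\delta)}\varepsilon\right).$$

The example with $\alpha=1$ has $n_0=O(\ell)$, so the logarithm cannot be improved.

**Coarse accuracy.** Above the scale $1/\ell$ there is no growth law. For any integers $s_1\ge\dots\ge s_\ell\ge1$, Appendix D.3 gives a class with

$$D\big(k/(8\ell)\big)\ge s_k/4,\qquad D(k/\ell)\le1+s_k\qquad(1\le k\le\ell). \tag{8}$$

Thus $1+D$ can be any monotone function in this range, up to constant factors in its value and argument. Here Proposition 2 determines the sample complexity only up to a constant rescaling of $\varepsilon$.

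**Randomization.** Some proviso is needed in the last sentence of Theorem 1. On $\{0,\dots,\ell\}^2$, omitting a random label at each input gives zero error with probability at least $1-2/(\ell+1)$, using no data. We do not determine the randomized complexity when $\varphi=O(1)$ and $\delta>(\ell+1)^{-2}$. There it is at most $O(\log(\ell+1)/\varepsilon)$. We also make no claim about running time or sharp constants.

## 7 Conclusion

The ℓ-DS dimension fixes a band of multiplicative width at most ℓ in which the sample complexity must lie. Below error $c/\ell$, each class follows a concave curve through this band, and each such curve belongs to some class. The minimax rate is the upper edge of the band. For $\ell=1$ the band collapses, which explains why one number suffices in ordinary multiclass learning.

## A The deterministic learner

We prove the upper bound in Proposition 2 by a blockwise form of the forward and reverse martingale argument of Aden-Ali et al. (2023). Put

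$$\gamma=\varepsilon/1100,\qquad b=\lceil16/\varepsilon\rceil,\qquad k=\lceil64(D(\gamma)+1)+\log(4/\delta)\rceil .$$

Then $\gamma b\le1/64$. Split $3kb$ examples into $2k$ blocks of size $b$ and a validation set of size $kb$. For $k\le j<2k$, let $g_j$ be the predictor of (F2) trained on the first $j$ blocks. Return the $g_j$ with the fewest validation mistakes, breaking ties by index.

Let $W_j$ indicate that $g_j$ misses some example in block $j+1$. Let $\mathcal G_j$ be generated by the multiset of examples in the first $j+1$ blocks, together with all later blocks. By permutation invariance, $W_{j+1},W_{j+2},\dots$ are $\mathcal G_j$-measurable.

Given $\mathcal G_j$, the first $(j+1)b$ examples are in uniformly random order. Fix a position in block $j+1$, and condition further on the multiset formed by that example and the first $j$ blocks. By (F2) and $\mu(n)\le D(\gamma)+\gamma n$, the example is missed with probability at most $(D(\gamma)+1)/(jb)+\gamma$. A union bound over the block gives

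$$\mathbb P[W_j=1\mid\mathcal G_j]\le\frac{D(\gamma)+1}k+\gamma b\le\frac1{32}.$$

In the forward direction,

$$\mathbb P[\mathrm{err}(g_j)>\varepsilon/4\text{ and }W_j=0\mid\text{first }j\text{ blocks}]\le e^{-\varepsilon b/4}\le\frac1{32}.$$

If all candidates have error above $\varepsilon/4$, one of these two events occurs for at least $k/2$ indices. For a fixed set of indices, iterated conditioning bounds the probability of either alternative by $32^{-k/2}$. So some candidate has error at most $\varepsilon/4$, except with probability $2\cdot2^k32^{-k/2}\le2e^{-k}$.

By the multiplicative Chernoff bounds, that candidate has validation error above $\varepsilon/2$ with probability at most $e^{-\varepsilon kb/12}\le e^{-k}$. The probability that some candidate of error above $\varepsilon$ has validation error at most $\varepsilon/2$ is at most $ke^{-\varepsilon kb/8}\le e^{-k}$. The total failure probability is at most $4e^{-k}\le\delta$. □

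## B The classwise lower bound

Throughout, a possibly randomized learner achieves $(\varepsilon,\delta)$ from $n$ examples, where $\varepsilon,\delta\le1/4$.

**Lemma 7.** *Let $F$ be a trace on $(x_0,x_1,\dots,x_m)$ that is constant at $x_0$. If $0<\eta<1$ and $m\eta\le1$, then*

$$(1-\eta)^n\,\mathrm{Dens}_\ell(F)\le2\lfloor\varepsilon/\eta\rfloor+18\delta .$$

*Proof.* Give each of $x_1,\dots,x_m$ mass $\eta$, and give $x_0$ the rest. The probability space consists of the sampled inputs and the learner's seed, so it does not depend on the target. Put $k=\lfloor\varepsilon/\eta\rfloor$ and $p=(1-\eta)^n$.

For $f\in F$, let $M_f\subseteq[m]$ be the set of coordinates missed when the target is $f$. The event $B_f=\{|M_f|>k\}$ forces error above $\varepsilon$, so it has probability at most $\delta$. Let $V_i$ be the event that $x_i$ is not sampled, and set

$$G_{f,i}=V_i\cap\{|M_f\setminus\{i\}|\le k\}.$$

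This event, and the learner's output on it, are the same for all $f$ in one edge of direction $i$. Define $z_{f,i}=\mathbb P[i\in M_f\mid G_{f,i}]$ if $\mathbb P[G_{f,i}]\ge p/2$, and $z_{f,i}=1$ otherwise. A list covers at most ℓ members of an edge $e$, so $\sum_{f\in e}z_{f,i}\ge(|e|-\ell)_+$. Hence some $f$ has $\sum_iz_{f,i}\ge\mathrm{Dens}_\ell(F)$. Fix this $f$.

Let $J=\{i:\mathbb P[G_{f,i}]<p/2\}$ and $Z=\sum_{i\in J}\mathbf 1_{V_i}$. For $i\in J$ we have $\mathbb P[V_i\cap B_f]>p/2$. Thus

$$\mathrm{Cov}(Z,\mathbf 1_{B_f})\ge|J|p(1/2-\delta)\ge|J|p/4 .$$

For $i\ne j$, we have $\mathbb P[V_i\cap V_j]=(1-2\eta)^n\le p^2$, so $\mathrm{Var}(Z)\le|J|p$. Cauchy–Schwarz gives $|J|p/4\le\sqrt{|J|p\delta}$. Hence $|J|\le16\delta/p$.

On $G_{f,i}$ we have $|M_f|\le k+1$. Therefore

$$\sum_{i\notin J}z_{f,i}\le\frac2p\,\mathbb E\big[|M_f|\,\mathbf 1\{|M_f|\le k+1\}\big]\le\frac{2(k+\delta)}p .$$

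Adding $|J|$ proves the lemma. □

**Large penalized density.** Suppose $D:=D(8\varepsilon)\ge40$. Choose a trace $F$ of length $m$ with $\mathrm{Dens}_\ell(F)\ge D-1+8\varepsilon m$. Note that $\mathrm{Dens}_\ell(F)\le m$.

For any $m'<m$, keep the $m'$ directions that contribute most to the density, and partition $F$ by its values on the other coordinates. Some part has density at least $(m'/m)\mathrm{Dens}_\ell(F)$. Lemma 7 applies to this part, with one of its constant coordinates as $x_0$.

First take $m'=m-1$. The part has density $\Delta\ge D-2+8\varepsilon m$, so $\eta=8\varepsilon/\Delta\le1/m$ is allowed. The lemma gives

$$(1-n\eta)\Delta\le\Delta/4+9/2\le\Delta/2 .$$

Hence $32\varepsilon n\ge2\Delta\ge D$.

Next take $m'=\min\{m-1,\lfloor1/(2\varepsilon)\rfloor\}$ and $\eta=2\varepsilon$. The part has density at least $\min\{38,\,8\varepsilon\lfloor1/(2\varepsilon)\rfloor\}\ge2$. So $e^{-4\varepsilon n}\le(1-2\varepsilon)^n\le9\delta$. Adding the two bounds,

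$$36\varepsilon n\ge D+\log(1/\delta)-\log9\ge\tfrac12\big(D+\log(1/\delta)\big).$$

**Small penalized density.** If $D(8\varepsilon)<40$, it suffices to prove $n=\Omega(\log(1/\delta)/\varepsilon)$. We use the standard two-point argument. Take $\ell+1$ hypotheses that agree at $x_0$ and are distinct at $x_1$. Give $x_1$ mass $2\varepsilon$ and $x_0$ the rest.

On a sample containing only $x_0$, a deterministic learner misses one fixed target at $x_1$. Thus $(1-2\varepsilon)^n\le\delta$. A randomized learner misses some fixed target with probability at least $1/(\ell+1)$. When $\delta\le(\ell+1)^{-2}$, this gives $(1-2\varepsilon)^n\le(\ell+1)\delta\le\sqrt\delta$. In both cases $n\ge\log(1/\delta)/(8\varepsilon)$. This completes the proof of Proposition 2. □

## C Proof of the capping lemma

**Inequality (3).** We use the layer-cake decomposition, as in Dewasurendra (2026). For $S\subseteq[m]$ and $t>0$, let $G_{S,t}$ be the set of partial patterns with unerased set $S$ and weight above $t$. When nonempty, it is a trace of length $|S|$. Since $\tau_k(p)=\int_0^\infty(|\{y:p_y>t\}|-k)_+\,dt$,

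$$\sum_iX_i^k(w)=\sum_S\int_0^\infty|G_{S,t}|\,\mathrm{Dens}_k(G_{S,t})\,dt .$$

The integral $\int_0^\infty|G_{S,t}|\,dt$ is the probability that the unerased set is $S$. Now bound $\mathrm{Dens}_\ell$ by $D(\gamma)+\gamma|S|$, and bound $\mathrm{Dens}_{2\ell}$ by $d_{2\ell}$ using (F1).

**The erasure map.** Fix $i$. Given $q\in\mathbb R_+^{Y\cup\{*\}}$, let $\sigma\ge0$ solve

$$\sigma=q_*+\sum_y(q_y-a_{i,y}\sigma)_+ .$$

The right side is nonnegative, continuous and nonincreasing in $\sigma$, so there is exactly one solution. It satisfies $\sigma\ge q_*$, and it is nondecreasing in every entry of $q$. Replace $q_*$ by $\sigma$ and each $q_y$ by $q_y\wedge a_{i,y}\sigma$.

Let $\Phi_i$ perform this replacement on every line in direction $i$. It is defined on all nonnegative functions. It preserves order, is positively homogeneous, and preserves the mass of each line. It moves mass only from a pattern to the same pattern with coordinate $i$ erased. Hence it maps laws of partial patterns to laws of partial patterns.

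**Erasure does not decrease capped excess.** We claim that $E_i(\Phi_jw)\ge E_i(w)$ for all $i$ and $j$. For $j=i$, this follows from $q_y\wedge a_{i,y}\sigma\ge q_y\wedge a_{i,y}q_*$ and monotonicity of $\tau$.

For $j\ne i$, we use the identity

$$\tau(p)=\max_{s\ge0}\Big(\sum_y(p_y\wedge s)-\ell s\Big). \tag{9}$$

Each term on the right is at most $\sum_{y\notin I}p_y$ whenever $|I|\le\ell$. Equality in (9) is attained at the $(\ell+1)$-st largest entry of $p$, taken as 0 if there is none.

Write $w_y=w(\cdot,y)$ and $w_*=w(\cdot,*)$ for the slices at coordinate $i$. The map $\Phi_j$ acts on all these slices by the same map $\Phi$. Since $\Phi$ preserves order, $\Phi(\xi\wedge\xi')\le\Phi\xi\wedge\Phi\xi'$ for all nonnegative $\xi,\xi'$. Combining this with conservation of mass is the idea behind the lemma of Crandall & Tartar (1980). Let $s(v)$ attain (9) in the $v$-th term of $E_i(w)$. Then

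$$\begin{aligned}
E_i(w)&=\sum_y\|w_y\wedge a_{i,y}w_*\wedge s\|_1-\ell\|s\|_1\\
&=\sum_y\|\Phi(w_y\wedge a_{i,y}w_*\wedge s)\|_1-\ell\|\Phi s\|_1\\
&\le\sum_y\|\Phi w_y\wedge a_{i,y}\Phi w_*\wedge\Phi s\|_1-\ell\|\Phi s\|_1\\
&\le E_i(\Phi_jw).
\end{aligned}$$

The last step is (9) with threshold $(\Phi s)(v)$.

**Inequality (4).** Let $w'=\Phi_m\cdots\Phi_1w$. Then $E_i(w)\le E_i(w')\le X_i^\ell(w')$. The probability that coordinate $i$ is unerased is unchanged by $\Phi_j$ for $j\ne i$. The map $\Phi_i$ does not increase this probability, and makes it at most $\sum_ya_{i,y}$. Applying (3) to $w'$ proves (4). □

## D The constructions

### D.1 Proof of Lemma 6

For part 1, choose a member of an ℓ-pseudo-cube with the most special entries. Every edge through it carries at least $\ell+1$ distinct labels, and one of them is special. By maximality, all its entries are special. So the length is at most $s$, and (2) gives $D\le d_\ell$. This adapts the maximum-support argument of Dewasurendra (2026).

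For part 2, densities and lengths add under products of traces, so $D_{\mathcal H^r}\ge rD_{\mathcal H}$. Conversely, suppose a trace has $m_b$ coordinates in copy $b$. Partition it by its values outside that copy. Each part is a trace of $\mathcal H$ on those $m_b$ coordinates. The directions in copy $b$ therefore contribute at most $D_{\mathcal H}(\gamma)+\gamma m_b$ to the density. Sum over $b$.

For part 3, the lower bound holds because every trace of $\mathcal H_b$ is a trace of the combined class. For the upper bound, let $F$ be a trace of length $m$. Let $F_b$ consist of its members with a special entry in $V_b$. These sets are disjoint.

Consider first the edges whose fixed coordinates are all ordinary. The excess of such an edge is at most the number of its members that are special at the varying coordinate. Those members have exactly one special entry, so each is counted once. These edges contribute at most $|F|$ in total.

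Any other edge lies inside some $F_b$, and has positive excess only if its direction is in $V_b$. Partitioning $F_b$ as in part 2, these edges contribute at most $\sum_b|F_b|(D_{\mathcal H_b}(\gamma)+\gamma m)$. Divide by $|F|$. □

### D.2 Proof of Proposition 5

**Lemma 8 (Clique classes).** *For every integer $t\ge1$ and real $\lambda\ge2$, there is a class over $\{0,\dots,\ell\}$, on a finite domain, whose members have at most $t$ zeros and which satisfies*

$$\bar D(L)\ge\frac t{16}\quad(L\ge6\lambda t),\qquad\bar D(L)\le3+\frac{36t}\ell+\frac L\lambda\quad(L\ge0).$$

*Proof.* Put

$$\rho=e^{-\lambda},\qquad Q=\lceil e^{4\lambda t}\rceil,\qquad N=\ell Q,\qquad\sigma=\frac4\lambda\log N .$$

Then $16t\le\sigma\le2\log\ell+18t$. We need a graph on $N$ vertices with two properties:

(a) every nonempty vertex set $U$ contains a vertex with at most $\rho|U|+\sigma$ neighbors in $U$;

(b) there are at least $\frac12\rho^{t^2}\binom Nt$ cliques of size $t$.

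Join each pair of vertices independently with probability $\rho^2$. If a set of size $u$ violates (a), then $u>\sigma$ and the set contains more than $\rho\binom u2+\sigma u/2$ adjacent pairs. The indicator $\xi$ of one pair satisfies $\mathbb Ee^{\lambda\xi}\le1+\rho\le e^{\lambda\rho}$. By the exponential Markov inequality, a given set violates (a) with probability at most $e^{-\lambda\sigma u/2}=N^{-2u}$. Hence (a) fails with probability at most

$$\sum_{u>\sigma}N^{-u}\le N^{-t}\le\rho^{4t^2}<\tfrac12\rho^{t^2}.$$

The fraction of $t$-sets that are cliques lies in $[0,1]$ and has mean at least $\rho^{t^2}$. So (b) holds with probability at least $\frac12\rho^{t^2}$, and some graph has both properties.

Fix such a graph. The class consists of all labelings of its vertices whose zero set is a clique of size at most $t$, possibly empty.

*Lower bound.* Let $F$ be the whole class. Each one-inclusion edge carries all ℓ ordinary labels. Its excess is 1 if it also carries 0, and 0 otherwise. Thus $\mathrm{Dens}_\ell(F)$ is the mean number of zeros.

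A clique of size $j$ is the zero set of $\ell^{N-j}$ functions. So the number of functions with at most $t/4$ zeros is at most $\ell^N\sum_{j\le t/4}Q^j\le2\ell^NQ^{t/4}$. By (b) and $te^{\lambda t}\le\sqrt Q$, the number with $t$ zeros is at least

$$\tfrac12\ell^N(Q\rho^t/t)^t\ge\tfrac12\ell^NQ^{t/2}\ge2\ell^NQ^{t/4}.$$

Hence $\mathrm{Dens}_\ell(F)\ge t/8$. For $L\ge6\lambda t$, the penalty is $Ne^{-L}/\ell=Qe^{-L}\le e^{1-2\lambda t}\le1/16$. This gives $\bar D(L)\ge t/16$.

*Upper bound.* Let $F$ be a trace on a vertex set $S$ of size $m$, and put $k=\lceil L/\lambda\rceil$. For a clique $T\subseteq S$, run the container procedure of Kleitman & Winston (1982). Start from $U=S$. While $U$ is nonempty and fewer than $k$ vertices are recorded, examine the first vertex $x$ of minimum degree within $U$:

- If $x\notin T$, remove $x$ from $U$.
- If $x\in T$, record $x$ and replace $U$ by the neighbors of $x$ in $U$.

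Call the final set $U(T)$. By (a), $|U(T)|\le\rho^km+2\sigma$. An unrecorded vertex $x\in T$ is never examined, and it is adjacent to every recorded vertex. Hence $x\in U(T)=U(T\setminus\{x\})$.

A one-inclusion edge of positive excess has exactly $\ell+1$ members and excess 1. Let $x$ be its direction, and let $f$ be its member with $f_x=0$.

- If $x$ is recorded for the zero set of $f$, charge the edge to $f$. There are at most $k|F|$ such edges.
- Otherwise, $x$ lies in the final set associated with each of the $\ell+1$ members. There are at most $|F|(\rho^km+2\sigma)/(\ell+1)$ such edges.

Since $\rho^k\le e^{-L}$,

$$\mathrm{Dens}_\ell(F)-\frac{e^{-L}}\ell\,m\le k+\frac{2\sigma}{\ell+1}\le3+\frac{36t}\ell+\frac L\lambda .\qquad\square$$

To prove Proposition 5, apply Lemma 8 and take the $r$-th power, with

$$t=\lfloor\min\{s,L_0/12\}\rfloor,\qquad r=\lfloor s/t\rfloor,\qquad\lambda=\frac{L_0}{6t}\ge2 .$$

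Then $s/2\le rt\le s$, so members have at most $s$ zeros. Also $r\le1+24s/L_0$: either $s\le L_0/12$ and $r=1$, or else $t\ge L_0/24$.

By Lemma 6, $\bar D(L)\ge rt/16\ge s/32$ for $L\ge L_0$. For $L\ge12$,

$$\bar D(L)\le3r+\frac{36s}\ell+\frac{6sL}{L_0}\le3+\frac{36s}\ell+\frac{12sL}{L_0}.$$

Lemma 6 also gives $\bar D\le s$, which supplies the other branch of the minimum. □

### D.3 The coarse range

For $1\le k\le\ell$, let $\mathcal B_k$ consist of the functions on $n=\lceil\ell/k\rceil$ inputs with at most one special value, chosen from $k$ special labels. As in Lemma 8, the density of the whole class is the mean number of special values. This equals $nk/(\ell+nk)\ge1/2$. Since $n\le2\ell/k$, we get $D_{\mathcal B_k}(k/(8\ell))\ge1/4$.

Every edge has size at most $\ell+k$, so $D_{\mathcal B_k}(\gamma)=0$ for $\gamma\ge k/\ell$. Now take $\bigvee_k\mathcal B_k^{s_k}$ and apply Lemma 6. The first inequality in (8) follows from parts 2 and 3. At $\gamma=k/\ell$, the components of index at most $k$ have $D=0$, and the others have $D\le s_k$ by part 1. Part 3 then gives the second inequality. □
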